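# Restricting to Good Algorithms Does Not Create a Complexity in Fixed Budget Bandit Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of fixed budget identification algorithms admits a complexity if one of its members has the best error exponent of the class on every bandit problem. The known impossibility results concern classes that contain all non-adaptive procedures. They leave open whether a complexity appears once we keep only the algorithms that meet a performance guarantee. We show that in best arm identification it never does if the guarantee has any slack, except for two Gaussian arms.

The reason applies to every task: an algorithm can be improved on any problem where it falls short of a min-max rate, at an arbitrarily small relative cost on all other problems. For exponential families other than the Gaussian and gamma ones, we deduce that among tasks with finitely many answer regions, only questions about a single arm have such a complexity. We also prove a conjecture of Degenne (2023) on the static proportions oracle. Finally, we give a Gaussian task whose complexity exists and beats that oracle, which contradicts a claim of the same paper.

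## 1 Introduction

In bandit identification, an algorithm samples $K$ unknown distributions, called arms, in order to answer a question about their means. At each step it chooses an arm and observes an independent sample from it. A *task* is a triple $(\mathcal D,\mathcal I,i^\star)$, where $\mathcal D$ is a set of mean vectors (the *problems*), $\mathcal I$ is a finite set of answers, and $i^\star:\mathcal D\to\mathcal I$ gives the correct answer.

**Examples.** In best arm identification (BAI), $i^\star(\mu)$ is the arm with the largest mean. In thresholding, it is the set of arms whose mean exceeds a given value.

**Assumptions on the task.** Arm $k$ belongs to a full one-parameter natural exponential family with an open natural parameter set. Its mean ranges over an open interval $\mathcal M_k$. Closures and interiors are taken in $\mathcal M=\prod_k\mathcal M_k$. We work under the assumption of Degenne (2023) and exclude constant tasks.

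**Assumption 1.** The sets $\mathcal D_i=\{\mu\in\mathcal D: i^\star(\mu)=i\}$ satisfy $\mathcal D_i=\mathrm{int}(\mathrm{cl}(\mathcal D_i))$, their closures cover $\mathcal M$, and at least two of them are nonempty.

It follows that $\mathcal M\setminus\mathcal D_i=\bigcup_{j\ne i}\mathrm{cl}(\mathcal D_j)$. We write $\mathrm{Alt}(\mu)=\mathcal D\setminus\mathcal D_{i^\star(\mu)}$, and $\triangle_K$ for the simplex.

For one arm, let $\xi(x)$ be the natural parameter of the mean $x$, and let $\psi_x(a)=\log\mathbb E_x e^{a(X-x)}$. The Kullback-Leibler divergence satisfies
$$\mathrm{KL}(x,y)=\psi_x(\xi(y)-\xi(x)),\qquad \partial_x\mathrm{KL}(x,y)=\xi(x)-\xi(y).\tag{1}$$
In particular, if $m(h)$ is a smooth solution of $\mathrm{KL}(x+h,m(h))=t$ for a fixed $t>0$, then
$$\mathrm{KL}(x,m(h))=t+h\,\big(\xi(m(0))-\xi(x)\big)+o(h).\tag{2}$$

### 1.1 The fixed confidence benchmark

When the error probability is fixed and the number of samples is minimized, the asymptotic theory has two properties (Garivier and Kaufmann, 2016; see Degenne and Serré, 2026, for general models).

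- (C) One algorithm is optimal on all problems.
- (SP) Its performance is that of the best static sampling proportions for each problem.

### 1.2 The fixed budget setting

A fixed budget algorithm $\mathcal A$ consists of one procedure for each budget $T$. Let $p_{\mu,T}(\mathcal A)$ be its error probability on $\mu$. Its *rate* is
$$\Gamma_{\mathcal A}(\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}(\mathcal A)}.$$
The algorithm is *consistent* if $p_{\mu,T}\to0$ on $\mathcal D$, and *exponentially consistent* if $\Gamma_{\mathcal A}>0$ on $\mathcal D$.

Following Degenne (2023), the oracle difficulty of a class $\mathcal C$ is $H_{\mathcal C}=1/\sup_{\mathcal A\in\mathcal C}\Gamma_{\mathcal A}$. The class *admits a complexity* if one of its members has rate $1/H_{\mathcal C}$ on all of $\mathcal D$. The *difficulty ratio* of $\mathcal A$ to a function $H$ is $1/(H\,\Gamma_{\mathcal A})$. The static proportions oracle (Glynn and Juneja, 2004) is given by
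$$H_{sp}(\mu)^{-1}=\sup_{\omega\in\triangle_K}\ \inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_k\omega_k\mathrm{KL}(\lambda_k,\mu_k).$$

Qin (2022) asked whether some desirable class admits a complexity in BAI. Degenne (2023) ruled out the classes that contain all static proportions algorithms, for two Bernoulli arms and for large $K$. Goldberger (2026) extended this to all $K\ge3$.

These proofs show that no algorithm matches $H_{sp}$ everywhere. But the static allocation that is best on one problem can be very poor on another, so a class of good algorithms need not contain it. Degenne therefore asked whether a smaller class has a complexity. His candidate was the class of algorithms whose difficulty ratio to uniform sampling is below a constant $n>1$. The obstacle is that the oracle difficulty of such a class is unknown, so there is no explicit target for a lower bound.

### 1.3 Contributions and organization

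We call a class *robust* if it contains all algorithms that are nearly as good as some exponentially consistent algorithm (Section 2).

- Section 3 contains our main tool, a way to improve an arbitrary algorithm on one problem. It shows that the complexity of a robust class must be a min-max rate that does not depend on the class. For discrete families, this is shown on all problems close to a boundary between answers.
- In Section 4, we prove Degenne's conjecture that the maximal difficulty ratio to $H_{sp}$ is at least 1 on every task. We then show that (C) does not imply (SP).
- In Section 5, we show that no robust class admits a complexity in BAI, except with two Gaussian arms. This settles Degenne's candidate for every $n>1$. For Gaussian arms, imposing the symmetries of the task does not help.
- In Section 6, we exclude thresholding. Outside the Gaussian and gamma families, we classify all tasks with finitely many answer regions.

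## 2 Algorithmic classes

**Definition 1.** A class $\mathcal C$ is *robust* if there are an exponentially consistent algorithm $\mathcal A_0$ and $\varepsilon\in(0,1)$ such that $\mathcal C$ contains every $\mathcal A$ with $\Gamma_{\mathcal A}\ge(1-\varepsilon)\Gamma_{\mathcal A_0}$ on $\mathcal D$.

Such a class accepts any algorithm that is as good as $\mathcal A_0$ run with a slightly smaller budget.

**Consistency.** The consistent algorithms form a robust class, and so do the exponentially consistent ones.

**Performance guarantees.** Let $H:\mathcal D\to(0,\infty)$ be arbitrary. The algorithms whose difficulty ratio to $H$ is everywhere at most $n$ form a robust class whenever some algorithm has a maximal ratio smaller than $n$. This covers Degenne's candidate. It also covers the algorithms that are minimax optimal for $H$ up to any factor greater than 1.

**No worse than uniform sampling.** In BAI with $K\ge3$ unit variance Gaussian arms, Degenne's candidate is robust even for $n=1$. Indeed, elimination designs beat uniform sampling (Imbens, Qin and Wager, 2025), and they do so by a constant factor.

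To see this, let $\Delta_{\min}$ be the smallest gap, so that uniform sampling has rate $\Delta_{\min}^2/(4K)$. Pull each arm $7T/(8K)$ times, drop the empirically worst one, and share the remaining budget equally. The best arm is dropped only if it falls below the average of the others, which has rate at least $7\Delta_{\min}^2/(24K)$. The final comparisons use a fixed fraction greater than $1/K$ of the budget for each arm.

**The min-max rate.** Exchanging the supremum and the infimum in $H_{sp}^{-1}$ gives
$$G(\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\max_k\mathrm{KL}(\lambda_k,\mu_k)\ \ge\ H_{sp}(\mu)^{-1}.$$
Define the box $Q(\mu,t)=\{x\in\mathcal M:\max_k\mathrm{KL}(x_k,\mu_k)\le t\}$. Then $G(\mu)$ is the supremum of the $t$ such that $Q(\mu,t)\subseteq\mathcal D_{i^\star(\mu)}$. We also set
$$G_0(\mu)=\sup\{t: Q(\mu,t)\text{ is a compact subset of }\mathcal D_{i^\star(\mu)}\}.$$
For Gaussian or gamma arms all boxes are compact, so $G_0=G$. For any family, $G_0=G$ near each point of $\mathcal M\setminus\mathcal D$, because the relevant boxes are small there. The two differ only when a box reaches an end of some $\mathcal M_k$.

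**Lemma 2.** Let $\mathcal A$ be consistent and let $\lambda\in\mathrm{cl}(\mathcal D_j)$. There is $\omega\in\triangle_K$ such that
$$\Gamma_{\mathcal A}(\mu)\le\sum_k\omega_k\mathrm{KL}(\lambda_k,\mu_k)\quad\text{for all }\mu\in\mathcal D\setminus\mathcal D_j.$$
In particular, $\Gamma_{\mathcal A}\le G$.

*Proof.* This is the standard change of measure (Kaufmann et al., 2016; Degenne, 2023). Let $N_{T,k}$ be the number of pulls of arm $k$. For $\lambda\in\mathcal D_j$, the data processing inequality gives
$$(1-p_{\lambda,T})\log(1/p_{\mu,T})-\log2\le\sum_k\mathbb E_\lambda[N_{T,k}]\,\mathrm{KL}(\lambda_k,\mu_k).$$
Take for $\omega$ a limit point of $\mathbb E_\lambda[N_T/T]$. Compactness of $\triangle_K$ extends the claim to the closure. ∎

## 3 Improving an algorithm on one problem

### 3.1 A deterministic game

Fix a target $\Gamma:\mathcal D\to[0,\infty)$, a finite set $F\subseteq\mathcal D$, a tolerance $\delta>0$ and a number of rounds $B$. In round $r$, a learner chooses $\omega_r\in\triangle_K$ and Nature replies with $x_r\in\mathcal M$. Define
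$$\mathrm{cost}(\lambda)=\frac1B\sum_{r=1}^B\sum_k\omega_{r,k}\mathrm{KL}(x_{r,k},\lambda_k).$$
At the end, the learner names an answer $i$. It wins if $\mathrm{cost}(\lambda)\ge\Gamma(\lambda)-\delta$ for all $\lambda\in F\setminus\mathcal D_i$. A *single-arm* strategy chooses only vertices of the simplex, and we then view each reply as one number.

**Lemma 3.**

(a) The rate of any algorithm is continuous on $\mathcal D$.

(b) If some algorithm has rate at least $\Gamma$, then for all $F,\delta$ and all large $B$, the learner has a winning single-arm strategy.

(c) If for all $F,\delta$ the learner has a winning strategy for some $B$, then some algorithm has rate at least $\Gamma$.

Describing rates through batches of empirical means is an idea of Komiyama et al. (2022). Appendix A proves the version above, which needs no boundedness of the means or of $\Gamma$.

### 3.2 The improvement theorem

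**Theorem 4.** Let $\mathcal A$ be exponentially consistent and suppose that $\Gamma_{\mathcal A}(\mu)<G_0(\mu)$. For every $\varepsilon>0$, there is an algorithm $\mathcal A'$ such that
$$\Gamma_{\mathcal A'}\ge(1-\varepsilon)\Gamma_{\mathcal A}\ \text{ on }\mathcal D,\qquad \Gamma_{\mathcal A'}(\mu)>\Gamma_{\mathcal A}(\mu).$$

We move the data a fraction $s$ of the way towards $\mu$ before the algorithm sees them, which recalls Hodges' superefficient estimator (Le Cam, 1953). The gain at $\mu$ is of order $s$. The difficulty is to keep the *relative* loss small on all problems at once, although their rates can be arbitrarily small or large.

Two devices achieve this. A preliminary phase of length of order $s^{3/2}$ protects the problems with small rates. Data far from $\mu$ are never moved: they are discarded, and the evidence they give against $\mu$ pays for the lost time.

*Proof.* Write $\Gamma=\Gamma_{\mathcal A}$ and $\gamma=\Gamma(\mu)>0$. Choose $\gamma<u<u'<G_0(\mu)$. Write $Q(\mu,u)=\prod_kI_k$ and $Q(\mu,u')=\prod_kI'_k$. These intervals are compact, and $I_k\subset\mathrm{int}(I'_k)$. Using Lemma 3(a), we can choose $\kappa>0$ such that
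$$\Gamma\ge\kappa\ \text{ on }Q(\mu,u'),\qquad \mathrm{KL}(x,y)\ge\kappa\ \text{ for }x\in I_k,\ y\notin I'_k.$$

*Effect of a shift.* For $x\in I_k$ and $s\in(0,1)$, let $x^s=(1-s)x+s\mu_k$. By convexity,
$$\mathrm{KL}(x^s,\mu_k)\le(1-s)\mathrm{KL}(x,\mu_k).\tag{3}$$
There is also a constant $C$, independent of $s$, $x\in I_k$ and $y\in\mathcal M_k$, such that
$$\mathrm{KL}(x^s,y)\le(1+C\sqrt s)\,\mathrm{KL}(x,y)+Cs^{3/2}.\tag{4}$$
To prove (4), start from the identity
$$\mathrm{KL}(x^s,y)=\mathrm{KL}(x,y)+\mathrm{KL}(x^s,x)+(x^s-x)(\xi(x)-\xi(y)).$$
On $I_k$ we have $x^s-x=O(s)$ and $\mathrm{KL}(x^s,x)=O(s^2)$. The convex function $\psi_x(a)$ is at least a constant times $\min(a^2,|a|)$, uniformly in $x\in I_k$. By (1), $|\xi(x)-\xi(y)|=O\big(\mathrm{KL}(x,y)+\sqrt{\mathrm{KL}(x,y)}\big)$. Finally, $s\sqrt z\le\sqrt s\,z+s^{3/2}$ for $z\ge0$.

*The new strategy.* Fix a small $s$, a finite set $F\ni\mu$, a tolerance $\delta$ and a large $B$. Let $\pi$ be a winning single-arm strategy for $\Gamma$, given by Lemma 3(b). Set
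$$q=\lceil sB/2\rceil,\qquad n=\lceil Cs^{3/2}B/\kappa\rceil,\qquad B'=B+q+Kn.$$
Call a reply $x$ on arm $k$ *near* if $x\in I_k$, and *far* otherwise. The new strategy plays $B'$ rounds, as follows.

1. Play each arm until it has given $n$ near replies. Pass none of the replies to $\pi$.
2. Play the arms requested by $\pi$. After a near reply $x$, pass $x^s$ to $\pi$. After a far reply, discard it and play the same arm again.
3. As soon as $q$ far replies have been received in total, abandon steps 1 and 2. From then on, play the arms requested by $\pi$ and pass the replies unchanged.

When $\pi$ has received $B$ replies, adopt its answer. This takes at most $B'$ rounds, and any remaining rounds are played arbitrarily.

Let $R(\lambda)$ be the sum of the divergences to $\lambda$ of all actual replies. Let $V(\lambda)$ be the same sum for the values passed to $\pi$. If the answer is wrong for $\lambda\in F$, then $V(\lambda)\ge B(\Gamma(\lambda)-\delta)$.

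*The loss on $\lambda\ne\mu$.* Suppose first that $\lambda\notin Q(\mu,u')$. If no reply was shifted, then $V(\lambda)\le R(\lambda)$. Otherwise step 1 was completed, and it contributed at least $n\kappa\ge Cs^{3/2}B$ to $R(\lambda)$. This covers the additive terms in (4). In both cases,
$$V(\lambda)\le(1+C\sqrt s)R(\lambda).$$
If instead $\lambda\in Q(\mu,u')$, then $\Gamma(\lambda)\ge\kappa$, and (4) gives
$$V(\lambda)\le(1+C\sqrt s)R(\lambda)+(Cs^{3/2}/\kappa)\,B\,\Gamma(\lambda).$$

*The gain on $\mu$.* If step 3 was reached, then $q$ far replies were withheld from $\pi$, and $R(\mu)\ge qu+V(\mu)$ by (3). Otherwise every value passed to $\pi$ was shifted, and (3) gives $R(\mu)\ge(1+s)V(\mu)$.

*Conclusion.* As $B\to\infty$, the ratio $B'/B$ tends to $\theta=1+s/2+KCs^{3/2}/\kappa$. For large $B$, the new strategy therefore wins with tolerance $3\delta$ for the target
$$\Gamma'(\lambda)=\frac{1-Cs^{3/2}/\kappa}{\theta\,(1+C\sqrt s)}\,\Gamma(\lambda)\quad(\lambda\ne\mu),\qquad \Gamma'(\mu)=\frac{\min\{\gamma+su/2,\ \gamma+s\gamma\}}{\theta}.$$
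This target depends on neither $F$ nor $\delta$, so Lemma 3(c) gives an algorithm with rate at least $\Gamma'$. We have $\theta\gamma=\gamma+s\gamma/2+O(s^{3/2})$ and $u>\gamma>0$. For small $s$, it follows that $\Gamma'(\mu)>\gamma$ and $\Gamma'\ge(1-\varepsilon)\Gamma$. ∎

### 3.3 The complexity of a robust class

**Corollary 5.** If a robust class $\mathcal C$ admits a complexity, then its optimal algorithm is exponentially consistent and
$$G_0\le 1/H_{\mathcal C}\le G.$$
When $G_0=G$, either every robust class of consistent algorithms has complexity $1/G$, or no robust class has a complexity.

*Proof.* The class contains $\mathcal A_0$, so its optimal algorithm $\mathcal A^\star$ satisfies $\Gamma_{\mathcal A^\star}\ge\Gamma_{\mathcal A_0}>0$. Lemma 2 gives the upper bound. If $\Gamma_{\mathcal A^\star}(\mu)<G_0(\mu)$, then Theorem 4 produces a member of $\mathcal C$ that is better at $\mu$, a contradiction.

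For the last claim, an algorithm with rate $G$ belongs to every robust class, and it is optimal among consistent algorithms. ∎

The slack in Definition 1 cannot be removed, because degenerate classes with a complexity always exist.

**Proposition 6.** For every exponentially consistent $\mathcal A$, there is $\mathcal A^\star$ with $\Gamma_{\mathcal A^\star}\ge\Gamma_{\mathcal A}$ such that all members of the class $\{\mathcal A':\Gamma_{\mathcal A'}\ge\Gamma_{\mathcal A^\star}\}$ have the same rate.

*Proof.* Consider the targets $\Gamma\ge\Gamma_{\mathcal A}$ that some algorithm meets. They are bounded by $G$. On any finite set, the supremum of a chain of such targets is approximated by a member of the chain. By Lemma 3(b) and (c), some algorithm meets that supremum. Zorn's lemma gives a maximal target. ∎

Uniform sampling is such an $\mathcal A^\star$ in BAI with two Bernoulli arms (Wang, Ariu and Proutière, 2024). There, Degenne's candidate has a complexity for $n=1$. Theorem 9 below shows that it has none for any $n>1$.

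## 4 The min-max rate and the static proportions oracle

### 4.1 The maximal difficulty ratio is at least 1

Degenne (2023, Section 4.2) conjectured the following statement, and proved it for Gaussian tasks with a flat piece of boundary.

**Theorem 7.** On every task, every algorithm satisfies $\sup_{\mu\in\mathcal D}\,(H_{sp}(\mu)\Gamma_{\mathcal A}(\mu))^{-1}\ge1$.

*Proof.* We may assume that $\mathcal A$ is exponentially consistent, since otherwise the supremum is infinite. Then $\Gamma_{\mathcal A}\le G$.

Choose a point of some $\mathcal D_i$ close to its boundary. The largest open Euclidean ball in $\mathcal D_i$ centered there touches the boundary at some $\lambda\in\mathcal M$. Let $\sigma_k$ be the standard deviation of arm $k$ under $\lambda$. Let $v$ be the inward normal of the ball at $\lambda$, scaled so that the weights $\omega_k=|v_k|\sigma_k$ sum to 1.

For small $h>0$, set $\mu_k=\lambda_k+h\sigma_k\,\mathrm{sign}(v_k)$. Then $v^\top(\mu-\lambda)=h$, so $\mu$ is in the ball, and $G(\mu)\le(1+o(1))h^2/2$.

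Fix $\eta\in(0,1)$ and let $\omega'_k=(1-\eta)\omega_k+\eta/K$. Suppose that $\sum_k\omega'_k\mathrm{KL}(x_k,\mu_k)\le(1-\eta)^3h^2/2$. Then $x-\lambda=O(h)$, and the Cauchy-Schwarz inequality gives
$$|v^\top(x-\mu)|^2\le\sum_k\omega_k(x_k-\mu_k)^2/\sigma_k^2\le(1-\eta+o(1))^2h^2.$$
Thus $v^\top(x-\lambda)\ge(\eta-o(1))h$, and $x$ is in the ball for small $h$. Hence $H_{sp}(\mu)^{-1}\ge(1-\eta)^3h^2/2$. Let $h\to0$, then $\eta\to0$. ∎

### 4.2 A complexity that beats static proportions

From his case of Theorem 7, Degenne concludes that the complexity of a class containing the static proportions algorithms must be $H_{sp}$. However, a bound on the supremum of the ratio does not force equality on every problem. The conclusion is in fact false, even for the class of consistent algorithms on a task with flat boundaries.

**Theorem 8.** Consider two unit variance Gaussian arms, and the task of finding the signs of both
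$$\ell_1(\mu)=0.51\mu_1+0.49\mu_2\qquad\text{and}\qquad\ell_2(\mu)=0.49\mu_1-0.51\mu_2.$$
Every robust class of consistent algorithms admits the complexity $1/G=2/\min(\ell_1^2,\ell_2^2)$. On problems with $|\ell_1|=|\ell_2|$, this complexity is strictly smaller than $H_{sp}$.

The proof is in Appendix B. The algorithm interpolates between the optimal allocations for the two signs, according to its current estimate of the means. Nature can mislead it only by giving data that change over time, and this costs more than the resulting misallocation gains.

Adaptive sampling is known to beat static sampling in other settings (Nitinawarat et al., 2013; Ouhamma et al., 2021). Here the adaptive algorithm is also optimal on every problem, so (C) holds while (SP) fails.

## 5 No complexity in best arm identification

### 5.1 Arbitrary exponential families

**Theorem 9.** Consider BAI with $K\ge2$ arms from one exponential family. A robust class of consistent algorithms admits a complexity if and only if $K=2$ and the family is Gaussian.

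*Proof.* With two Gaussian arms, uniform sampling has rate $G$. It therefore belongs to the class and is optimal in it.

Conversely, let $\Gamma\ge G_0$ be the rate of an optimal algorithm. Fix two means $y<x$. For $x'$ near $x$ and small $t>0$, let $m_-<x'<m_+$ solve $\mathrm{KL}(x',m_\pm)=t$. The problem $(m_+,m_-,y,\dots,y)$ has $G_0=t$. Lemma 2, applied at $\lambda=(x,x,y,\dots,y)\in\mathrm{cl}(\mathcal D_2)$, gives one vector $\omega$ such that, for all these $x'$ and $t$,
$$t\le\omega_1\mathrm{KL}(x,m_+)+\omega_2\mathrm{KL}(x,m_-).\tag{5}$$
Taking $x'=x$ shows that $\omega_1+\omega_2=1$.

If $K\ge3$, raise the third coordinate of $\lambda$ above $x$. Since $\omega_3=0$, Lemma 2 shows that the resulting problem has rate zero. This contradicts exponential consistency.

If $K=2$, the right side of (5) is minimal at $x'=x$. By (2), $\omega_1a_++\omega_2a_-=0$, where $a_-<0<a_+$ solve $\psi_x(a_\pm)=t$. As $t\to0$, we have $a_+/a_-\to-1$, so $\omega_1=\omega_2$. Then $a_-=-a_+$ for all small $t$, and $\psi_x$ is even near zero. The third cumulant thus vanishes at every $x$, so the family is Gaussian. ∎

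The idea that small gaps force the allocation at a tie was used for Bernoulli arms by Wang, Ariu and Proutière (2024).

### 5.2 Equivariant algorithms

Theorem 4 favors one particular problem. In classical statistics, such procedures are excluded by requiring invariance, which often restores uniform optimality. It does not do so here.

Call a BAI algorithm *equivariant* if it has two properties. Relabeling the arms relabels its answer in distribution, and applying one increasing affine map to all observations leaves its answer unchanged.

**Theorem 10.** Consider BAI with $K\ge3$ unit variance Gaussian arms. Let $\mathcal A_0$ be equivariant with a bounded difficulty ratio to uniform sampling, and let $\varepsilon\in(0,1)$. Let $\mathcal C$ be a class of equivariant algorithms that contains all those with rate at least $(1-\varepsilon)\Gamma_{\mathcal A_0}$. Then $\mathcal C$ admits no complexity.

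In particular, the equivariant algorithms that are no worse than uniform sampling have no complexity: take for $\mathcal A_0$ the elimination design of Section 2. The proof, in Appendix C, shifts the data in a direction chosen by a pilot experiment.

## 6 The tasks that admit a complexity

Degenne (2023) left the case of thresholding open. The next result settles it for all robust classes, all exponential families and all $K\ge2$.

**Theorem 11.** Suppose that near some $\lambda\in\mathcal M$, the set $\mathcal M\setminus\mathcal D$ is the union of the hyperplanes $\{x_1=\lambda_1\}$ and $\{x_2=\lambda_2\}$. Then no robust class admits a complexity.

*Proof.* Let $\sigma_k$ be the standard deviations under $\lambda$. For small $h>0$, let $F$ consist of the four problems
$$\mu^\eta=\lambda+h(\eta_1\sigma_1,\eta_2\sigma_2,0,\dots,0),\qquad\eta\in\{\pm1\}^2.$$
They satisfy $G_0(\mu^\eta)=(1+o(1))h^2/2$. By Assumption 1, adjacent quadrants have different answers. By Corollary 5 and Lemma 3(b), it suffices to beat every single-arm strategy for the target $G_0$, with a fixed tolerance and for all even $B$.

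Nature replies $\lambda_k$ on the arms $k\ge3$ and ignores those rounds, which add no cost. We may thus assume that only arms 1 and 2 are played. There, Nature replies $\lambda_k+h\sigma_kz$. Let $S_k$ be the sum of the values of $z$ used on arm $k$, divided by $B$.

In the first $B/2$ rounds, Nature uses $z=1/4$. By symmetry, assume that $S_1\ge1/16\ge S_2$ at that point. Afterwards it uses $z=1/4$ on arm 1. On arm 2, it uses $z=-1/4$ while $S_2>0$, and $z=0$ otherwise.

At the end, either $S_2=0$, or $S_1-S_2$ has increased in each of the last $B/2$ rounds. In both cases $S_1-|S_2|\ge1/16$. For $\eta=(1,1)$ and for $\eta=(1,-1)$,
$$\mathrm{cost}(\mu^\eta)\le\frac{h^2}2\Big(1+\frac1{16}-2(S_1+\eta_2S_2)+o(1)\Big)\le\Big(\frac{15}{16}+o(1)\Big)\frac{h^2}2,$$
uniformly in $B$. The learner's answer is wrong for one of these two problems. ∎

For most families, we can describe all tasks that have a complexity.

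**Theorem 12.** Suppose that no arm belongs to a Gaussian family or to an affine image of a gamma family with known shape. Suppose also that $\mathcal D$ has finitely many connected components. Then a robust class of consistent algorithms admits a complexity if and only if the correct answer depends on the mean of a single arm. In that case the complexity is $1/G$.

With Bernoulli or Poisson arms, for example, no such question that involves two arms has a complexity. The proof, in Appendix D, assumes no smoothness of the boundary. Theorem 8 shows that the exclusion of Gaussian arms is needed.

## 7 Conclusion

The absence of a complexity in BAI is not caused by poor algorithms in the comparison class. It persists under every performance guarantee that has slack. When a robust class does have a complexity, it is governed by the min-max rate $G$, which can exceed the max-min rate of static proportions.

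Three questions remain. We have not classified Gaussian and gamma tasks, and Theorems 8 and 11 show that a rotation of a Gaussian task can change the outcome. We do not know whether $G_0$ can always be replaced by $G$ in Theorem 4. Finally, classes without slack, such as the exactly minimax algorithms, have to be studied one at a time.

## References

- R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
- R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.
- M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
- G. Imbens, C. Qin and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv preprint, 2025.
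- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
- L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1953.
- C. Morris. Natural exponential families with quadratic variance functions. *Annals of Statistics*, 1982.
- S. Nitinawarat, G. Atia and V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 2013.
- R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.
- C. Qin. Open problem: optimal best arm identification with fixed budget. *COLT*, 2022.
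- P.-A. Wang, K. Ariu and A. Proutière. On universally optimal algorithms for A/B testing. *ICML*, 2024.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3(a).** For $p>1$, let $M_p(\lambda,\lambda')$ be the largest, over the arms, of the $p$-th moment under $\lambda'_k$ of the one-sample likelihood ratio of $\lambda_k$ to $\lambda'_k$. The likelihood ratio of a run of length $T$ has $p$-th moment at most $M_p^T$. For any event $E$, Hölder's inequality gives
$$\mathbb P_\lambda(E)\le\mathbb P_{\lambda'}(E)^{1-1/p}\,M_p(\lambda,\lambda')^{T/p}.\tag{6}$$
If $\lambda$ and $\lambda'$ have the same answer, then $\Gamma_{\mathcal A}(\lambda)\ge(1-1/p)\Gamma_{\mathcal A}(\lambda')-p^{-1}\log M_p$. For fixed $p$, $M_p\to1$ as $\lambda$ and $\lambda'$ approach a common point. Let $p\to\infty$, and use the inequality in both directions. ∎

**Proof of Lemma 3(b).** Let $\mathcal A$ have rate at least $\Gamma$. The single-arm game has finite length and perfect information, so one player has a winning strategy. Suppose that Nature has one for some $B>K$. That strategy uses finitely many replies, since the learner has finitely many sequences of moves.

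Let $m=\lceil T/(B-K)\rceil$, and supply the samples of each arm to $\mathcal A$ in blocks of size $m$. When $\mathcal A$ opens a new block of arm $k$, regard this as a move of the learner. Fill the block with independent samples whose mean is Nature's reply. At most $T/m+K\le B$ blocks are opened, and we complete the play with moves on arm 1.

Let $\mathbb Q$ be the law of this experiment, and let $\mathbb P_\lambda$ be its law when the blocks are drawn from $\lambda$. Write $k_r$, $x_r$ and $\hat x_r$ for the arm, the reply and the empirical mean of block $r$. Then
$$\log\frac{d\mathbb Q}{d\mathbb P_\lambda}=mB\,\mathrm{cost}(\lambda)+m\sum_r\big(\xi(x_r)-\xi(\lambda_{k_r})\big)(\hat x_r-x_r).$$
By Chebyshev's inequality, with $\mathbb Q$-probability tending to 1, the last term is at most $mB\delta/2$ for all $\lambda\in F$.

Nature wins every play. So the output of $\mathcal A$ is always wrong for some $\lambda\in F$ with $\mathrm{cost}(\lambda)<\Gamma(\lambda)-\delta$. For every large $T$, some $\lambda\in F$ therefore satisfies
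$$p_{\lambda,T}(\mathcal A)\ge\frac1{2|F|}e^{-mB(\Gamma(\lambda)-\delta/2)}.$$
One $\lambda$ occurs for infinitely many $T$, and it satisfies $\Gamma(\lambda)\le\frac B{B-K}(\Gamma(\lambda)-\delta/2)$. This is impossible for large $B$. ∎

**Proof of Lemma 3(c).** Fix $F$, $\delta$ and a winning strategy. For each arm $k$, take a fine finite grid of a compact subinterval of $\mathcal M_k$ that contains the $k$-th coordinates of $F$. Round empirical means to the nearest grid point. By Chernoff's bound, under $\lambda\in F$, the mean of $n$ samples is rounded to $x$ with probability at most $e^{-n(\mathrm{KL}(x,\lambda_k)-\delta)}$.

In round $r$, take $\lfloor T\omega_{r,k}/B\rfloor$ fresh samples of each arm $k$, and report the rounded means to the strategy. If an arm gets no sample, report a fixed grid point. The number of possible histories does not depend on $T$, and each has probability at most $e^{-T(\mathrm{cost}(\lambda)-\delta)+O(1)}$. The rate is thus at least $\Gamma-2\delta$ on $F$.

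Now choose $\lambda^1,\lambda^2,\dots$ such that the points $(\lambda^j,\Gamma(\lambda^j))$ are dense in the graph of $\Gamma$. For each $n$, there are an algorithm and a time $T_n$ such that $p_{\lambda^j,T}\le e^{-T(\Gamma(\lambda^j)-1/n)}$ for all $j\le n$ and $T\ge T_n$. Take $T_n$ increasing, and use the $n$-th algorithm when $T_n\le T<T_{n+1}$. The resulting rate is at least $\Gamma$ at every $\lambda^j$, hence everywhere by part (a). ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 8.** Let $\theta=1/50$, so that
$$\ell_1(x)=\tfrac{1+\theta}2x_1+\tfrac{1-\theta}2x_2,\qquad\ell_2(x)=\tfrac{1-\theta}2x_1-\tfrac{1+\theta}2x_2.$$
The sup-norm distance from $\mu$ to the line $\{\ell_j=0\}$ is $|\ell_j(\mu)|$. This gives the formula for $G$.

*Static proportions.* Write $\omega(\alpha)=(\frac{1+\alpha}2,\frac{1-\alpha}2)$. By the Cauchy-Schwarz inequality,
$$\inf_{x:\ \ell_1(x)\ell_1(\mu)\le0}\ \frac12\sum_k\omega_k(\alpha)(x_k-\mu_k)^2=\frac{\ell_1(\mu)^2}{2W(\alpha)},\qquad W(\alpha)=1+\frac{(\alpha-\theta)^2}{1-\alpha^2}.\tag{7}$$
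The same holds for $\ell_2$ with $W(-\alpha)$. Since $\max\{W(\alpha),W(-\alpha)\}\ge1+\theta^2$, we have $H_{sp}\ge(1+\theta^2)/G$ when $|\ell_1|=|\ell_2|$.

*The strategy.* It remains to attain the rate $G$, for which we use Lemma 3(c). Let $|\cdot|$ be the Euclidean norm and let $\|y\|=|\ell_1(y)|+|\ell_2(y)|$. The two forms are orthogonal, so $\|y\|\le\sqrt{1+\theta^2}\,|y|$. Define
$$\alpha(y)=\theta\,\frac{|\ell_2(y)|-|\ell_1(y)|}{\|y\|},\qquad\alpha(0)=0.$$
Let $y_r$ be the average of $x_1,\dots,x_r$, with $y_0=0$. In round $r$, play $\omega_r=\omega(\alpha(y_{r-1}))$. Let $\bar\alpha$ be the average of the values $\alpha(y_{r-1})$, and let $\bar x_k=\sum_r\omega_{r,k}x_{r,k}/\sum_r\omega_{r,k}$. Answer the signs of $\ell_1(\bar x)$ and $\ell_2(\bar x)$.

If $\ell_1(\lambda)=0$, then $\|\lambda\|\le\|y\|+|\ell_2(y-\lambda)|$. Hence
$$\|\lambda\|\,|\alpha(y)-\theta|=2\theta\,\|\lambda\|\,\frac{|\ell_1(y)|}{\|y\|}\le2\theta\,\|y-\lambda\|.\tag{8}$$
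The inequality between the outer terms also holds at $y=0$.

*The cost of an error.* A quarter turn of the plane exchanges the arms and the two forms, up to signs, and preserves the sampling rule. It is thus enough to bound $\mathrm{cost}(\mu)$ when $t:=\ell_1(\mu)>0\ge\ell_1(\bar x)$. Put $\lambda=\mu-t(1,1)$. Then $\ell_1(\lambda)=0$ and $|\ell_2(\mu)|\le\|\lambda\|+\theta t$.

Suppose first that $t\ge2\|\lambda\|$. Then $G(\mu)\le(0.52\,t)^2/2$. Jensen's inequality and (7) give $\mathrm{cost}(\mu)\ge t^2/(2W(\bar\alpha))\ge t^2/4\ge G(\mu)$.

Suppose now that $t<2\|\lambda\|$. Let $c=\mathrm{cost}(\lambda)$ and $z=\bar x-\lambda$. Expanding the squares gives
$$\mathrm{cost}(\mu)=\frac{t^2}2+c-t\Big(\ell_1(\bar x)+(\bar\alpha-\theta)\frac{z_1-z_2}2\Big)\ \ge\ \frac{t^2}2+c-\|\lambda\|\,|\bar\alpha-\theta|\,|z_1-z_2|.$$
All weights are at least $0.49$. Therefore $|z|$ and $E:=(\frac1B\sum_r|x_r-\lambda|^2)^{1/2}$ are both at most $2.03\sqrt c$, and $|z_1-z_2|\le3\sqrt c$. For $r\ge1$, we have $|y_r-\lambda|\le E\sqrt{B/r}$. Averaging (8) over the rounds and using $\sum_{r\le B}r^{-1/2}\le2\sqrt B$, we obtain
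$$\|\lambda\|\,|\bar\alpha-\theta|\,|z_1-z_2|\le2\theta\Big(\frac{\|\lambda\|}B+4.1\sqrt c\Big)\,3\sqrt c\ \le\ c+\frac{\|\lambda\|^2}{B^2}.$$
Thus $\mathrm{cost}(\mu)\ge G(\mu)-\|\lambda\|^2/B^2$. For any finite $F$ and any $\delta$, the strategy wins once $B$ is large. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 10.** Suppose that $\mathcal A$ is optimal in $\mathcal C$, and let $\rho=\sqrt{2\Gamma_{\mathcal A}}$. Since $\Gamma_{\mathcal A}\ge\Gamma_{\mathcal A_0}$, there is a constant $C$ such that $\Delta_{\min}\le C\rho$ on $\mathcal D$.

For Gaussian arms, $\log M_p=p(p-1)\|\lambda-\lambda'\|_\infty^2/2$. Optimizing (6) over $p$ shows that, for any event $E$ of a run of length $n$,
$$\lambda\mapsto\sqrt{2n^{-1}\log(1/\mathbb P_\lambda(E))}\quad\text{is 1-Lipschitz for }\|\cdot\|_\infty.\tag{9}$$

Let $\mu^\Delta=(\Delta,-\Delta,-1,\dots,-1)$ and $a=\liminf_{\Delta\downarrow0}\rho(\mu^\Delta)/\Delta$. Then $a\ge2/C>0$. Apply Lemma 2 at $\mu^0\in\mathrm{cl}(\mathcal D_2)$. As in Theorem 9, exponential consistency forces $\omega_3>0$. Hence $a^2\le\omega_1+\omega_2<1$.

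*The new algorithm.* For small $q>0$, set
$$d=q(1-a^2)/K,\qquad\beta=1-q-Kd,\qquad s=q/(\beta a^2).$$
All sample sizes below are rounded down. The algorithm $\mathcal A'$ has three steps.

1. Pull each arm $dT$ times. Let $j$ and $k$ be the two empirically best arms.
2. Take $qT/2$ fresh samples from each of these two arms. Let $z$ be half the difference of the two new empirical means, $j$ minus $k$.
3. Run $\mathcal A$ with budget $\beta T$, adding $sz$ to the samples of $j$ and $-sz$ to those of $k$. Return its answer.

This algorithm is equivariant.

*The loss.* Fix a problem $\nu$ and write $\rho=\rho(\nu)$. Outside an event of probability $O(e^{-T\rho^2/2})$, all empirical means of step 1 are within $\rho/\sqrt d$ of the true means, and $z$ is within $\rho/\sqrt q$ of $(\nu_j-\nu_k)/2$. In that case $|\nu_j-\nu_k|\le\Delta_{\min}(\nu)+4\rho/\sqrt d$, so
$$s|z|\le s\big(C/2+2/\sqrt d+1/\sqrt q\big)\rho=O(\sqrt q)\,\rho,$$
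with a constant independent of $\nu$. By (9), $\Gamma_{\mathcal A'}\ge\beta(1-O(\sqrt q))^2\,\Gamma_{\mathcal A}$. Thus $\mathcal A'\in\mathcal C$ for small $q$.

*The gain.* Fix such a $q$, small enough that $s(1+1/\sqrt q)\le1/2$. Consider $\mu^\Delta$ as $\Delta\downarrow0$. The event $\{j,k\}\ne\{1,2\}$ has a rate bounded below independently of $\Delta$, so it is negligible. On its complement, orient $z$ as arm 1 minus arm 2. The event $|z-\Delta|>\Delta/\sqrt q$ has rate $\Delta^2/2$.

For the other values of $z$, the algorithm $\mathcal A$ faces the problem $\mu^{\Delta+sz}$, with $\Delta+sz\in[\Delta/2,2\Delta]$. Its rate there is at least $(a-o(1))^2(\Delta+sz)^2/2$. By (9) and compactness, the corresponding bound on its error probability holds uniformly in $z$ for large $T$.

We have $q(\Delta-z)+\beta a^2(\Delta+sz)=(q+\beta a^2)\Delta$. The Cauchy-Schwarz inequality then gives
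$$q(\Delta-z)^2+\beta a^2(\Delta+sz)^2\ge(q+\beta a^2)\Delta^2.$$
Integrating over the Gaussian law of $z$, and using $q+\beta a^2\le1$, we obtain
$$\Gamma_{\mathcal A'}(\mu^\Delta)\ge(q+\beta a^2-o(1))\Delta^2/2.$$
Finally, $q+\beta a^2=a^2+q(1-a^2)^2>a^2$. By the definition of $a$, the algorithm $\mathcal A'$ is strictly better than $\mathcal A$ on some $\mu^\Delta$, a contradiction. ∎

## Appendix D. Proofs for Section 6

**Proof of Theorem 12.** Suppose that the answer depends on one arm. Its range of means is then divided into finitely many intervals. Pull only that arm, and return the answer of the interval closest to the empirical mean. By Chernoff's bound this algorithm has rate $G$, which proves sufficiency.

For necessity, let $\Gamma$ be the rate of an optimal algorithm. By Corollary 5, $0<G_0\le\Gamma\le G$.

*Step 1: a null set.* A family with variance function $v$ has skewness $2(\sqrt v)'$, which is analytic in the mean. It is constant only if $v$ is the square of an affine function. This happens exactly for the families we have excluded (Morris, 1982). For each arm, the absolute skewness therefore has countable level sets.

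An affine map that carries the family of one arm onto that of another preserves the absolute skewness. It is determined by the images of two means, so there are countably many such maps. Let $\mathcal N$ be the set of $\mu$ such that $\mu_l=L(\mu_k)$ for some $k\ne l$ and some such map $L$ from family $k$ to family $l$. Then $\mathcal N$ has Lebesgue measure zero.

*Step 2: allocations at the boundary use one arm.* Fix a boundary point $\lambda^0\in\mathcal M$ of $\mathcal D_i$. Choose $t_0>0$ and a small open neighborhood $U$ of $\lambda^0$ such that the boxes $Q(\mu,t_0)$, for $\mu\in U$, lie in one compact subset of $\mathcal M$, and $G<t_0$ on $U\cap\mathcal D_i$.

On $U\cap\mathcal D_i$, we have $\Gamma=G$, and $G$ is a minimum of uniformly Lipschitz functions. By Rademacher's theorem, it is differentiable almost everywhere there. Take a point of differentiability $\mu\notin\mathcal N$. Let $t=G(\mu)$, attained at $\lambda\in\mathrm{cl}(\mathcal D_j)$ with $j\ne i$. Let $\omega$ be given by Lemma 2, and let $S$ be its support.

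The function $f(\mu')=\sum_k\omega_k\mathrm{KL}(\lambda_k,\mu'_k)$ is at least $G$ near $\mu$, and $f(\mu)\le t$. Hence $f$ and $G$ have the same value and the same gradient at $\mu$. Moreover, $\mathrm{KL}(\lambda_k,\mu_k)=t$ for all $k\in S$.

Fix $u\in(0,t]$ and $w\in\mathbb R^S$. For small $h$, define $\mu(h,u)$ as follows. For $k\notin S$, its $k$-th coordinate is $\mu_k$. For $k\in S$, it is the solution $m$ of $\mathrm{KL}(\lambda_k+hw_k,m)=u$ on the same side of $\lambda_k$ as $\mu_k$. In particular, $\mu(0,t)=\mu$. Set $a_k(u)=\xi(\mu_k(0,u))-\xi(\lambda_k)$, which is nonzero. By (2),
$$f(\mu(h,u))=u+h\sum_{k\in S}\omega_kw_ka_k(u)+o(h).\tag{10}$$

We claim that $Q(\mu(h,u),u)\subseteq Q(\mu(h,t),t)$. For $k\notin S$, the inclusion of the $k$-th intervals is clear. For $k\in S$, they share the endpoint $\lambda_k+hw_k$. The function
$$x\mapsto\mathrm{KL}(x,\mu_k(h,t))-\mathrm{KL}(x,\mu_k(h,u))$$
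is affine, equals $t-u$ at that endpoint, and by (1) does not increase as $x$ moves into the intervals. This proves the claim.

Suppose that $\sum_k\omega_kw_ka_k(t)>0$. By (10) and the equality of the gradients, $G(\mu(h,t))>t$ for small $h>0$. So $Q(\mu(h,t),t)$ is a compact subset of $\mathcal D_i$. The inclusion then gives
$$f(\mu(h,u))\ge\Gamma(\mu(h,u))\ge G_0(\mu(h,u))\ge u.$$
By (10), $\sum_k\omega_kw_ka_k(u)\ge0$. This implication holds for every $w$, so the vectors $a(u)$ and $a(t)$ are proportional.

Now suppose that $S$ contains two arms $k\ne l$. Then $a_l(u)=c\,a_k(u)$ for all $u\in(0,t]$, with a constant $c\ne0$. Write $\psi^k$ and $\psi^l$ for the centered cumulant functions of the two arms under $\lambda$. By (1),
$$\psi^k(a_k(u))=u=\psi^l(c\,a_k(u)).$$
The variables $X_k-\lambda_k$ and $c(X_l-\lambda_l)$ thus have the same Laplace transform on an interval, hence the same law.

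Affine maps send exponential tilts to exponential tilts. So $L(x)=\lambda_l+(x-\lambda_k)/c$ carries family $k$ onto family $l$. Differentiating $\psi^k(a)=\psi^l(ca)$ at $a=a_k(t)$ gives $\mu_l=L(\mu_k)$, which contradicts $\mu\notin\mathcal N$.

Therefore $S=\{k\}$ for some $k$. Lemma 2 now reads $\Gamma(\mu')\le\mathrm{KL}(\lambda_k,\mu'_k)$ on $\mathcal D\setminus\mathcal D_j$. Since $\Gamma>0$, the hyperplane $\{x_k=\lambda_k\}$ misses $\mathcal D\setminus\mathcal D_j$.

Let $\mu\to\lambda^0$ along a sequence of such points on which $k$ and $j$ are constant. Then $\lambda\to\lambda^0$, and $\mathcal D\setminus\mathcal D_j$ is open. We have proved:

> (∗) For each boundary point $\lambda^0$ of $\mathcal D_i$, there are an arm $k$ and an answer $j\ne i$ such that $\lambda^0\in\mathrm{cl}(\mathcal D_j)$ and the hyperplane $\{x_k=\lambda^0_k\}$ misses $\mathcal D\setminus\mathcal D_j$.

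*Step 3: the boundary is a grid.* Let $O$ be the product of the $K$ coordinate projections of $\mathcal D_i$. It is open and contains $\mathcal D_i$. By (∗), it contains no boundary point of $\mathcal D_i$. So $\mathcal D_i$ is a union of connected components of $O$, which are products of open intervals.

The set $\mathcal D$ therefore consists of finitely many such products. Their closures cover $\mathcal M$, so $\mathcal M\setminus\mathcal D$ lies in the finitely many axis-parallel hyperplanes that carry their faces.

Let $P$ be one of these hyperplanes. Take $\lambda^0$ in a face carried by $P$, and on none of the other hyperplanes. Near $\lambda^0$, the two sides of $P$ belong to sets $\mathcal D_i$ and $\mathcal D_j$, and $i\ne j$ by Assumption 1. Any other axis-parallel hyperplane through $\lambda^0$ meets both sets.

Applying (∗) to $\mathcal D_i$ thus shows that $P$ misses $\mathcal D\setminus\mathcal D_j$. Applying it to $\mathcal D_j$ shows that $P$ misses $\mathcal D\setminus\mathcal D_i$. Hence $P$ misses $\mathcal D$, and $\mathcal M\setminus\mathcal D$ is exactly the union of these hyperplanes.

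If two of them were not parallel, Theorem 11 would apply at a generic point of their intersection. So they are all parallel, and the answer depends on a single arm. ∎
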